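\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Def}{Definition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\TTC}{\mathrm{TTC}}
\title{Barter Exchange with Strangers:\\ The Limits of Available Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In barter exchange on a social network, an agent should never lose by inviting her neighbors. Zheng, Yang, Zhang and Zhao (2020) pursue this goal by making only the goods of neighbors and descendants available to each agent. We determine how far this approach can go when the pool of possible participants is unbounded. We allow any available sets that are determined by the reported network and contain the neighbors' goods. We ask for a mechanism that is incentive compatible, individually rational and Pareto optimal among the matchings these sets permit. If the mechanism must handle all networks with at most one cycle, we find every maximal choice of available sets. Under each of them, at most $s+1$ agents receive a non-neighbor's good, where $s$ is the number of initial agents. On trees with one initial agent, the possible choices are characterized by increasing paths in orderings of the edges. This gives a mechanism that adds at least $\sum_{k=1}^{n-1}\lfloor\log_2k\rfloor$ options in total, beyond the neighbors' goods, on every tree with $n$ agents. We prove that this guarantee is exactly optimal. If the available sets are drawn by a lottery tuned to $n$, and the three properties hold for every draw, the best expected guarantee on trees with at least $n$ agents is $\Theta(n^{3/2})$.
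\end{abstract}

\section{Introduction}
People join a swapping platform to find goods that their own friends cannot offer. A platform that grows by invitation therefore wants to show each user many goods of strangers. However, a newcomer who sees too much may take the good that her inviter was hoping for, and then she will not be invited. The organizer has to decide who may see what.

\citet{zheng2020} made this decision explicit through \emph{available sets}. Their TTC-Invitation (TTCI) mechanism runs the Top Trading Cycle (TTC) algorithm of \citet{shapley1974}, but each agent sees only the goods of her neighbors and her descendants. They aim for incentive compatibility, individual rationality and Pareto optimality within the available sets, and they close by asking how agents could obtain goods from complete strangers.

In this paper, we find the limits of this approach. We consider every rule that computes available sets from the reported network and keeps the neighbors' goods available. A rule may use the agents' names, which come from an infinite pool, and the whole shape of the network. We call it \emph{implementable} if some mechanism achieves the three properties with it.

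Suppose first that the rule must work on all networks, or just on those with at most one cycle. We show that the maximal implementable rules add a single hub, which either sees everybody or is seen by everybody (Theorem~\ref{thm:hub}). If the organizer invites one agent, at most one agent in the entire market can receive a stranger's good.

Much more is possible on trees with one initial agent. There, the edges can always be ordered so that agents see only along increasing paths, and every ordering can be used (Theorem~\ref{thm:tree}). TTCI is not maximal: each agent may also see the subtrees of her later siblings. The resulting mechanism offers at least $\sum_{k<n}\lfloor\log_2k\rfloor=n\log_2n-O(n)$ options to take a stranger's good on every $n$-agent tree, whereas TTCI offers none on a star. No implementable rule guarantees even one more (Theorem~\ref{thm:exact}). A lottery over implementable rules, tuned to $n$, can guarantee an expected number of order $n^{3/2}$ on trees with at least $n$ agents, and this order is also optimal (Theorem~\ref{thm:lottery}).

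Invitation incentives were introduced for auctions by \citet{li2017}. For barter exchange, \citet{kawasaki2021} proved that they conflict with individual rationality and unrestricted Pareto optimality, and studied the parent-and-descendants rule on trees. \citet{you2022} let agents choose among ancestors and children. \citet{yang2022} recorded that the descendant rule is not incentive compatible on general networks. Their Leave and Share mechanism lets agents point to the agent who started the current round, which is the idea behind a hub. \citet{song2025} gave impossibility results for stability and optimality on nearly complete subgraphs, and proposed Connected Trading Cycles. Closest to our question, \citet{zhang2023} listed kinds of competition that destroy incentives on trees. Their list includes choosing beyond ancestors, descendants and siblings, and our mechanism shows that some such choices are safe. The main mechanisms of these last four papers adapt an agent's options to the reported preferences, so our bounds do not apply to them. We know of no earlier classification of available sets or tight bound on their size.

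We borrow several tools. Lemma~\ref{lem:unique} adapts the characterization of TTC by \citet{ma1994}, with a proof in the style of \citet{svensson1999}. The chain of swaps in Lemma~\ref{lem:parity} resembles the vacancy chains of \citet{blum1997}. Increasing paths are familiar from gossip and temporal graphs \citep{gobel1991,erlebach2025}. The use of Ramsey's theorem to remove the dependence on names follows \citet{yao1981} and \citet{naor1995}.

\section{The Model}
Agents have names in $\N$, and agent $i$ owns a good $g_i$. The organizer invites a fixed, finite, nonempty set $S$ of \emph{seeds}. A \emph{network} is a finite undirected graph whose vertex set $V(G)\subset\N$ contains $S$ and in which every agent is connected to a seed. Two distinct non-adjacent agents are \emph{strangers}.

Each agent reports a strict preference over the goods and a subset of her neighbors. As in \citet{zheng2020}, an edge survives only if both ends report it. The \emph{generated graph} is the part that remains connected to the seeds. A \emph{mechanism} maps the generated graph and its agents' reported preferences to a matching of these agents with their goods. All other agents keep their own goods.

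We say that $i$ \emph{drops} edges, turning $G$ into $G'$, if $G'$ results from deleting some edges at $i$ and then all agents cut off from the seeds. Read from $G'$ to $G$, we say that $i$ \emph{adds} these edges, possibly with whole branches of new agents.

A mechanism is designed for a \emph{domain} of networks. For $1\le k\le\infty$, the domain $\mathcal N_k$ consists of the networks that become forests after deleting at most $k$ edges. Thus $\mathcal N_1$ contains the networks with at most one cycle, and $\mathcal N_\infty$ contains all networks. For the domain $\mathcal T$ we assume $|S|=1$ and take all trees, rooted at the seed, whose depth is $0$. These domains are closed under dropping edges.

\begin{Def}
(\textit{Individual Rationality and Incentive Compatibility}) A mechanism is \emph{individually rational} (IR) if nobody receives a good that she ranks below her own. It is \emph{incentive compatible} (IC) if, in every network of the domain and at every preference profile, no agent can obtain a better good by dropping edges, misreporting her preference, or both.
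\end{Def}

\begin{Def}
(\textit{Rule}) A \emph{rule} $A$ assigns to each network $G$ in the domain a set of arcs $A(G)\subseteq V(G)\times V(G)$ that contains all loops and both directions of every edge. If $(u,v)\in A(G)$, then $g_v$ is in the available set of $u$, and we say that $u$ \emph{sees} $v$. The arc has \emph{tail} $u$ and \emph{head} $v$. A \emph{stranger arc} is an arc between strangers. A matching is \emph{$A$-feasible} if every agent receives a good from her available set.
\end{Def}

\begin{Def}
(\textit{Implementability}) A mechanism \emph{implements} $A$ if it is IC and IR and always outputs an $A$-feasible matching that no $A$-feasible matching Pareto dominates. If such a mechanism exists, $A$ is \emph{implementable}. A rule $B$ \emph{covers} $A$ if, in every network, each $A$-feasible matching is $B$-feasible.
\end{Def}

The rule of TTCI lets $u$ see herself, her neighbors, and the agents whose paths to the seeds all pass through $u$. Throughout, cycles of arcs are directed and simple.

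\section{TTC with Available Sets}
We first reduce implementability to a question about graphs. Only one mechanism needs to be considered.

\begin{framed}
\noindent\textbf{TTC with Available Sets ($\TTC_A$)}\\
\rule{\linewidth}{0.35mm}
Start with all agents of the generated graph $G$. While some agent remains:
\begin{enumerate}
\item Each remaining agent points to the owner of the best remaining good that she sees under $A(G)$.
\item Choose a cycle of pointers. Its members take the goods they point to and leave.
\end{enumerate}
\end{framed}

As for ordinary TTC, a cycle of pointers persists until it is chosen, so the order of the choices does not affect the outcome.

\begin{lemma}\label{lem:unique}
A mechanism that implements $A$ equals $\TTC_A$.
\end{lemma}
\begin{proof}
Fix $G$ and a profile $\succ$, and let $C_1,C_2,\dots$ be the cycles chosen by $\TTC_A$. We show by induction on $t$ that the mechanism executes $C_1,\dots,C_t$ at every profile that agrees with $\succ$ on their members. Fix the reports outside $C_t$ in such a profile. The earlier cycles are executed whatever the members of $C_t$ report. So no $i\in C_t$ can obtain a good that is better under $\succ_i$ than her successor's. If $C_t$ is a loop, IR finishes the step.

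Otherwise, call a report \emph{short} if it ranks the successor's good first and the agent's own good second. By IR, a member with a short report who loses her own good receives her successor's. Let the members of $X\subseteq C_t$ report as in $\succ$, let the other members report short, and use induction on $|X|$. If $X=\emptyset$, either $C_t$ is executed or all its members keep their goods, and the second outcome is Pareto dominated by a feasible matching. If $X\ne\emptyset$, each $i\in X$ could obtain her successor's good by reporting short, so by IC she obtains it. The members with short reports then follow one by one around the cycle. The case $X=C_t$ completes the step.
\end{proof}

\begin{lemma}\label{lem:suff}
Suppose that whenever $i$ drops edges, turning $G$ into a network $G'$ that contains $i$:
\begin{enumerate}
\item $A(G')\subseteq A(G)$, and
\item every cycle of $A(G)$ that avoids $i$ and meets $V(G')$ is a cycle of $A(G')$.
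\end{enumerate}
Then $\TTC_A$ implements $A$.
\end{lemma}
\begin{proof}
Feasibility and IR are immediate. A feasible matching that hurts nobody must agree with $\TTC_A$ on the first cycle, then on the second, and so on. This gives Pareto optimality.

For IC, an agent $i$ who cuts herself off gains nothing, by IR. So let $i\in V(G')$, where possibly $G'=G$. In $G$, remove cycles of pointers that avoid $i$ for as long as possible, and let $R$ be the set of remaining agents. From every agent of $R$ the pointers lead to $i$. Hence a truthful $i$ receives the best good that she sees in $R$.

Now go through the same cycles in $G'$, skipping those that miss $V(G')$. Inductively, the agents remaining in $G'$ are the members of $V(G')$ who remain in $G$. Each member of the next cycle still sees her successor and has no new option, so this cycle can be removed in $G'$ too. Whatever preference she reports, $i$ therefore receives in $G'$ a good from $R$ that she also sees in $G$.
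\end{proof}

The next lemma drives all our impossibility results. A trading cycle affects a distant agent through a chain of swaps between neighbors, and the parity of the chain decides whether it helps or hurts her.

\begin{lemma}\label{lem:parity}
Let $A$ be implementable, and let $i$ drop edges, turning $G$ into $G'$. Let $C$ be a directed cycle on at least two agents. Let $q_0,\dots,q_\ell=i$ be a path in $G'$ that meets $C$ exactly in $q_0$, where $\ell\ge0$.
\begin{enumerate}
\item[(a)] If $\ell$ is even and $C\subseteq A(G')$, then $C\subseteq A(G)$.
\item[(b)] If $\ell$ is odd and $C\subseteq A(G)$, then $C\subseteq A(G')$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each member of $C$ ranks her successor's good first. For $j\ge1$, agent $q_j$ ranks $g_{q_{j-1}}$ first. For $j<\ell$, agent $q_j$ ranks $g_{q_{j+1}}$ second. Nobody ranks any further good above her own. Run $\TTC_A$ in either network.

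If all arcs of $C$ are available, $C$ trades. Then $q_1$ swaps with $q_2$, $q_3$ swaps with $q_4$, and so on. If some arc or agent of $C$ is missing, $q_0$ cannot receive her successor's good, since by IR all of $C$ would then trade. Agent $q_1$, if there is one, points to $q_0$ for as long as $q_0$ remains. So $q_0$ swaps with $q_1$, then $q_2$ swaps with $q_3$, and so on.

For even $\ell$, agent $i$ thus gets her first choice exactly when $C$ is available. For odd $\ell$, she gets it exactly when $C$ is not available. By IC and Lemma~\ref{lem:unique}, if she gets it in $G'$, she gets it in $G$.
\end{proof}

We mostly apply this to one arc $(u,v)$, closed into a cycle by a $u$--$v$ path $P$ of $G'$. Call $i$ \emph{even} (\emph{odd}) \emph{for $P$} if $G'$ has a path of even (odd) length from $i$ to $P$ that meets $P$ only at its end. Agents on $P$ are even. Lemma~\ref{lem:parity} gives two operations.
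\begin{itemize}
\item \textbf{(Add)} An available arc $(u,v)$ stays available when an agent who is even for $P$ adds edges.
\item \textbf{(Drop)} An available arc $(u,v)$ stays available when an agent drops edges, provided that $P$ survives and she is odd for $P$ afterwards.
\end{itemize}

\section{Impossibility Result}
One cycle in the network is enough to break TTCI. Take the four-cycle $1,2,3,4$ with seed $1$. Suppose that agents $2,3,4$ prefer only $g_4,g_2,g_3$, respectively, to their own goods. Agent $2$ does not see $4$, so nobody trades. If $4$ drops her edge to $1$, she becomes a descendant of $2$, and all three get what they want. We now show that any repair of the available sets must give up almost all trade with strangers.

\begin{Def}
(\textit{Hub Rule}) A \emph{hub set} is one of
\[
S\times\N,\qquad \N\times S,\qquad (S\times S)\cup(\{h\}\times\N),\qquad (S\times S)\cup(\N\times\{h\}),
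\]
where $h\notin S$ is a fixed name. Its \emph{hub rule} makes available the loops, the arcs between neighbors, and the arcs of the hub set whose ends are both present.
\end{Def}

\begin{theorem}\label{thm:hub}
Let $1\le k\le\infty$. Every hub rule is implementable on $\mathcal N_k$, and every rule implementable on $\mathcal N_k$ is covered by a hub rule. No hub rule covers another. In particular, under a rule implementable on $\mathcal N_k$, at most $|S|+1$ agents receive a stranger's good, and at most one does if $|S|=1$.
\end{theorem}

The difficulty is that a rule may offer different arcs in different networks. We first show that an arc offered once must be offered in many trees, so that any two arcs can be brought together. Call an arc of $A(G)$ \emph{usable} if it lies on a cycle of $A(G)$. Only usable arcs occur in feasible matchings.

\begin{lemma}\label{lem:move}
Let $A$ be implementable on $\mathcal N_k$ with $k\ge1$, and let $(u,v)$ be a usable stranger arc in some network. There is a finite set $W\supseteq S\cup\{u,v\}$ such that $(u,v)\in A(T)$ for every tree $T$ with the following properties:
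\begin{itemize}
\item $W\subseteq V(T)$;
\item the $u$--$v$ path $P^*$ of $T$ has at least one inner vertex, and no inner vertex is in $W$;
\item every vertex outside $P^*$ is a leaf adjacent to $P^*$.
\end{itemize}
\end{lemma}
\begin{proof}
We change the network in four steps. The arc stays available, $u$ and $v$ stay strangers, and the network stays in $\mathcal N_k$.

\emph{Step 1: connect the network.} Let $C$ be an available cycle through $(u,v)$. If $u$ and $v$ lie in different components, $u$ adds a new leaf and $v$ adds an edge to it. Then $u$ adds one edge to each remaining component. No cycle is created in the network, and $C$ stays available by Lemma~\ref{lem:parity}(a) with $\ell=0$.

\emph{Step 2: reduce it to a tree.} Let $P$ be a shortest $u$--$v$ path. Take a spanning tree containing $P$, and define depths and parents in it with respect to $P$. Suppose that $xy$ is an edge outside this tree. If $x$ or $y$ has odd depth, she drops $xy$. Otherwise, let $x$ be at least as deep as $y$. Since $P$ has no chord, $x\notin P$. The parent of $x$ has odd depth, and she drops her edge to $x$. The network stays connected, because $y$ is not below $x$. In both cases (Drop) applies and one edge disappears. Repeating this gives a tree. Let $W$ be its vertex set and $P$ its $u$--$v$ path.

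\emph{Step 3: replace the path.} Given $T$, write $P^*=u,x_1,\dots,x_r,v$. Agent $u$ adds the branch $x_1,\dots,x_r$, and $v$ adds the edge $x_rv$. Both lie on $P$, so (Add) applies. The network now has exactly one cycle. The neighbor of $u$ on $P$ drops her other edge of $P$. She is odd for $P^*$, so (Drop) applies. We obtain a tree whose $u$--$v$ path is $P^*$.

\emph{Step 4: place the other agents.} Take each $j\in V(T)$ outside $P^*$ in turn, and let $p\in P^*$ be her neighbor in $T$. If $j$ is absent, $p$ adds her as a leaf. If $j$ is present but not adjacent to $p$, then $p$ adds $pj$, and $j$ drops the first edge of her former path to $P^*$. Here $p$ is even and $j$ is odd for $P^*$, and there is never more than one cycle. Later turns do not delete $pj$, so the final tree is $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hub}]
We first check Lemma~\ref{lem:suff} for a hub rule. Condition 1 is clear. Let $C$ be an available cycle that avoids $i$ and meets $V(G')$. It suffices to show that all its agents belong to $G'$. If $C$ has at most one stranger arc, its agents are connected in $G-i$, and we are done. Otherwise, the stranger arcs cut $C$ into paths of $G-i$, each running from the head of one stranger arc to the tail of another. Each such path contains a seed. For the first two hub sets this is immediate. For the other two, it holds because $C$ has at most one stranger arc outside $S\times S$. So all these paths belong to $G'$.

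Next, let $A$ be implementable, and let $F$ be the set of pairs that are usable stranger arcs in at least one network. We claim:
\begin{equation}\label{eq:pair}
\text{if }(u_1,v_1),(u_2,v_2)\in F\text{ and }v_1,u_2\notin S,\text{ then }u_1=u_2\text{ or }v_1=v_2.
\end{equation}
Suppose not. Then $\{v_1,u_2\}$ and $\{v_2,u_1\}$ are disjoint. Take sets $W_1,W_2$ for the two arcs from Lemma~\ref{lem:move}, and three names $a,i,b$ outside $W_1\cup W_2$. Build a tree $T$ from the path $a,i,b$ by attaching $v_1$ and $u_2$ to $a$, and all other agents of $W_1\cup W_2$ to $b$. In particular, all seeds are attached to $b$. By Lemma~\ref{lem:move}, $A(T)$ contains the cycle
\[
C:\quad u_1\to v_1\to a\to u_2\to v_2\to b\to u_1,
\]
where the detour through $a$ is omitted if $v_1=u_2$, and the detour through $b$ is omitted if $v_2=u_1$. If $b\in C$, let $i$ drop $ia$. Otherwise, let $b$ drop $bi$. In both cases the dropping agent is outside $C$ and remains adjacent to it, while $v_1$ disappears. This contradicts Lemma~\ref{lem:parity}(b) and proves \eqref{eq:pair}.

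Suppose that $F$ is contained in neither $S\times\N$ nor $\N\times S$. Then some arc of $F$ has its head outside $S$, and some arc has its tail outside $S$. By \eqref{eq:pair}, one of them has both ends outside $S$. Call it $(p,q)$. By \eqref{eq:pair} again, every arc of $F_0=F\setminus(S\times S)$ has tail $p$ or head $q$. Two arcs $(p',q)$ and $(p,q')$ with $p'\ne p$ and $q'\ne q$ would violate \eqref{eq:pair}. Hence $F_0\subseteq\{p\}\times\N$ or $F_0\subseteq\N\times\{q\}$. In every case $F$ lies in a hub set, whose rule covers $A$.

Given two different hub sets, each contains a non-loop arc that the other lacks. This arc is usable in a star that has both its ends as leaves, so neither rule covers the other. Finally, a matching uses at most one arc with a given tail and at most one with a given head. This gives the stated bounds.
\end{proof}

\section{The TTC-Sibling (TTCS) Mechanism}
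From now on the domain is $\mathcal T$. We describe all the available sets that can occur on a tree, and then select a rule that improves on TTCI.

\subsection{Schedules}
A \emph{schedule} of a tree $T$ is a linear order $<$ on its edges. Let $R(T,<)$ be the set of pairs $(u,v)$ such that the edges of the path from $u$ to $v$ appear in increasing order. It contains all loops and all arcs between neighbors. If each pair of neighbors talks once, in the order $<$, then $(u,v)\in R(T,<)$ means that a request from $u$ can be relayed to $v$. A choice of schedules $<_T$ for all $T\in\mathcal T$ is \emph{consistent} if dropping edges never changes the relative order of the remaining edges.

\begin{theorem}\label{thm:tree}
If $A$ is implementable on $\mathcal T$, then every $T\in\mathcal T$ has a schedule $<$ with $A(T)\subseteq R(T,<)$. Conversely, for every consistent choice of schedules, the rule $T\mapsto R(T,<_T)$ is implementable on $\mathcal T$. Every schedule of a single tree belongs to a consistent choice.
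\end{theorem}
\begin{proof}
Call the components of $T-i$ the \emph{branches at $i$}. They correspond to the edges at $i$.

Let $A$ be implementable. We first show that a cycle $C\subseteq A(T)$ that avoids $i$ lies in one branch at $i$. Otherwise, there are $x,y\in C$ whose path in $T$ has inner vertices, none of them in $C$. Let $r$ be the vertex of this path nearest the seed. Up to exchanging $x$ and $y$, there are three cases.
\begin{itemize}
\item If $r=x$, the child of $x$ on the path drops her edge toward $y$. She is at distance $1$ from $x$.
\item If $r$ is an inner vertex at odd distance from $y$, she drops her edge toward $x$.
\item If $r$ is an inner vertex at even distance from both ends, her child toward $x$ is also an inner vertex. This child is at odd distance from $y$, and she drops her edge toward $x$.
\end{itemize}
In each case an agent of $C$ disappears, contradicting Lemma~\ref{lem:parity}(b).

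For distinct branches at $i$, write $B\to B'$ if an arc of $A(T)$ leads from $B$ to $B'$. This relation is acyclic. Indeed, given a simple cycle of branches, we could join its arcs by tree paths inside the branches and obtain a cycle of the kind just excluded. So the relation extends to a linear order on the edges at $i$. These local orders extend to one schedule. To see this, process the vertices from the seed downward. At each vertex only the edge to the parent has been placed, and the other edges can be inserted around it. The path of any arc of $A(T)$ now increases at each inner vertex, so $A(T)\subseteq R(T,<)$.

Conversely, take consistent schedules, and let $i$ drop edges, turning $T$ into a tree $T'$ that contains $i$. The arcs available in $T'$ are exactly those available in $T$ with both ends in $T'$. An arc between two branches at $i$ leads from the branch of an earlier edge to that of a later edge. So a cycle that avoids $i$ stays in one branch, and that branch is kept or deleted as a whole. Lemma~\ref{lem:suff} applies.

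For the last statement, extend the given schedule to a linear order on all unordered pairs of names, and restrict this order to each tree.
\end{proof}

We will repeatedly use the following consequence for an implementable rule.
\begin{quote}
$(\dagger)$ The paths of two arcs of $A(T)$ never traverse the same two consecutive edges in opposite directions. In particular, at most one arc joins any two strangers.
\end{quote}

\subsection{TTC-Sibling (TTCS) Mechanism}
Order the edges by the depth of their lower end, and break ties by the name of that end. This choice is consistent. An increasing path either only descends, or climbs one edge and then stops or descends through a sibling with a larger name. We obtain the following mechanism.

\begin{framed}
\noindent\textbf{TTC-Sibling (TTCS) Mechanism}\\
\rule{\linewidth}{0.35mm}
Given the generated tree:
\begin{enumerate}
\item Let each agent see her parent, her own subtree, and the subtree of every sibling whose name is larger than hers.
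\item Run TTC with these available sets.
\end{enumerate}
\end{framed}

For example, let the seed $1$ have children $2$ and $3$, and let $4$ be the child of $3$. Suppose that agents $1,2,3,4$ prefer only $g_2,g_4,g_1,g_3$, respectively, to their own goods. Under TTCI, agent $2$ does not see $4$, and nobody trades. Under TTCS, the cycle $1\to2\to4\to3\to1$ gives everybody her first choice.

\section{Properties of TTCS}
By Theorem~\ref{thm:tree}, TTCS is IC, IR and Pareto optimal within its available sets, which contain those of TTCI. It also meets the stronger participation constraint of \citet{zheng2020}: no agent $i$ gains by trading only within her own subtree, with the available sets restricted to it. Indeed, a cycle that avoids $i$ lies inside or outside this subtree, so the proof of Lemma~\ref{lem:suff} applies with the subtree in place of $G'$.

We now compare TTCS with all other implementable rules. We count stranger arcs, which are the options that a rule adds to what the agents already know. Let
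\[
L(n)=\sum_{k=1}^{n-1}\lfloor\log_2k\rfloor .
\]

\begin{theorem}\label{thm:exact}
Let $n\ge2$. TTCS has at least $L(n)$ stranger arcs on every tree in $\mathcal T$ with $n$ agents. Every rule implementable on $\mathcal T$ has at most $L(n)$ stranger arcs on some tree with $n$ agents.
\end{theorem}

We begin with the guarantee of TTCS. A \emph{plane tree} is a rooted tree without names in which the children of each vertex are ordered from left to right. To run TTCS on it, let names increase from left to right among siblings.

\begin{proof}[Proof of the first statement]
Form a binary tree $B$ on the $n-1$ agents other than the seed. The left child of $u$ in $B$ is her smallest child, and the right child is her next larger sibling, when these exist. Apart from herself, $u$ sees exactly her parent and her proper descendants in $B$. The seed sees all $n-1$ other agents. So the number of non-loop arcs is $2(n-1)$ plus the sum of the depths in $B$. Exactly $2(n-1)$ arcs join neighbors. Hence the number of stranger arcs is the sum of the depths in $B$.

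The $k$th shallowest vertex of a binary tree has depth at least $\lfloor\log_2k\rfloor$, so this sum is at least $L(n)$. Equality holds when $B$ is filled level by level. Every binary tree arises from a plane tree in this way, so some plane tree $T^\circ$ attains $L(n)$.
\end{proof}

For the second statement, we remove the rule's dependence on names. We then glue trees together to show that the rule can do no more than TTCS, up to reflections.

\begin{proof}[Proof of the second statement]
Let $A$ be implementable. We use the theorem of \citet{ramsey1930}: if the $r$-element subsets of an infinite set are finitely colored, some infinite subset has all its $r$-element subsets in one color.

Given a plane tree $U$ and a set of $|V(U)|-1$ non-seed names, put the seed at the root and assign the other names increasingly in preorder. Color the set by the arcs that $A$ then places on $U$. Apply Ramsey's theorem successively to the finitely many plane trees with at most $2n$ vertices. We obtain an infinite set of names on which these arcs depend only on $U$. We use only these names and write $A(U)$. Deleting subtrees preserves the preorder. So (Add) and (Drop) hold for plane trees with at most $2n$ vertices, and new branches may be inserted at any position among the children of a vertex.

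Call an arc \emph{cross} if its ends are distinct and neither is an ancestor of the other. Its \emph{apex} is their lowest common ancestor. It is \emph{rightward} if its tail lies to the left of its head, and \emph{leftward} otherwise. An end is \emph{deep} if it is not a child of the apex.

\medskip
\noindent\emph{Claim.} Let $T_1,T_2$ be plane trees with $n$ vertices. Let $e_1\in A(T_1)$ and $e_2\in A(T_2)$ be cross arcs, possibly equal, whose apexes have the same depth. Then (i) they have the same direction, and (ii) the head of $e_1$ and the tail of $e_2$ are not both deep.

\medskip
Let $P_j$ be the path of $e_j$. In $T_j$, let every ancestor at odd distance from the apex drop all children except the one toward the apex. By (Drop), $e_j$ stays available. Take disjoint copies of the two pruned trees, and identify their paths from the root to the apex. Make two further identifications.
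\begin{itemize}
\item If (i) fails, identify the left child of the apex on $P_1$ with the left child of the apex on $P_2$, and likewise the two right children.
\item If (i) holds and (ii) fails, identify the first two vertices below the apex toward the head of $e_1$ with the first two toward the tail of $e_2$.
\end{itemize}
The two trees order their common children in the same way. So the result can be made a plane tree $U$, with at most $2n$ vertices, that extends both.

For each $j$, the tree $U$ arises from the pruned $T_j$ by adding branches at identified vertices. Nothing is added at the ancestors at odd distance from the apex, since they were pruned in both trees. Every other identified vertex is even for $P_j$. By (Add), both $e_1$ and $e_2$ belong to $A(U)$. Their paths traverse two consecutive edges in opposite directions, contradicting $(\dagger)$. This proves the claim.

Fix a depth $d$, and consider all cross arcs with apex at depth $d$ in all plane trees with $n$ vertices. By (ii), either none has a deep head or none has a deep tail. By (i), it follows that either all their left ends or all their right ends are children of the apex.

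Take the plane tree $T^\circ$ from the first part. At every depth where the statement about left ends fails, reverse the order of the children of all vertices. Call the result $\widetilde T$. Each cross arc of $A(\widetilde T)$ joins some vertex to the subtree of a sibling that lies to its right in $T^\circ$. Each other stranger arc joins an ancestor and a descendant. So every pair joined by a stranger arc of $A(\widetilde T)$ is also joined by a stranger arc of TTCS on $T^\circ$. By $(\dagger)$, each pair carries at most one arc. Hence $A(\widetilde T)$ has at most $L(n)$ stranger arcs.
\end{proof}

This proof chooses the tree after seeing the rule. The organizer can do better by drawing an implementable rule at random, independently of the reports. The three properties then hold for every draw, even if the draw is announced in advance.

\begin{theorem}\label{thm:lottery}
For every $n\ge5$, some lottery over rules implementable on $\mathcal T$ has $\Omega(n^{3/2})$ stranger arcs in expectation on every tree in $\mathcal T$ with at least $n$ agents. Every lottery over such rules has at most $22\lceil\sqrt n\rceil^3$ stranger arcs in expectation on some tree with at least $n$ agents.
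\end{theorem}

Put $m=\lceil\sqrt n\rceil$. The lottery guesses a depth at which many paths turn. The bound shows that no rule can serve many such depths at once.

\begin{proof}[Proof of the first statement]
With probability $1/2$, use TTCS. Otherwise, draw $d$ uniformly from $\{0,\dots,m-1\}$ and mark each name independently with probability $1/2$. Call an edge \emph{early} if its lower end is in the subtree of a marked agent of depth $d+1$. Schedule the early edges first, by decreasing depth, and then the other edges, by increasing depth. Break ties by the name of the lower end. Each draw gives consistent schedules, so Theorem~\ref{thm:tree} gives an implementable rule.

Suppose that at least $n/2$ agents have depth greater than $m$. Under TTCS, each of them is seen by at least $m$ non-adjacent ancestors. So the expectation is at least $nm/4$.

Otherwise, the agents of depth at most $m$ form a tree with $k\ge n/2$ vertices, which contains $(k-1)(k-2)/2$ pairs of strangers. An ancestor and a descendant are joined by an arc whenever TTCS is used. Any other pair is joined in the second part of the lottery if $d$ is the depth of their lowest common ancestor and exactly one of its two children toward them is marked. So every pair is joined with probability at least $1/(4m)$. The expectation is at least $(k-1)(k-2)/(8m)=\Omega(n^{3/2})$.
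\end{proof}

\begin{proof}[Proof of the second statement]
Let $T^*$ be an arbitrarily named tree of height $2m$ in which each vertex of even depth less than $2m$ has $m$ children and each vertex of odd depth has one child. Draw $D$ uniformly from the even numbers in $[0,m]$, and then draw a vertex $r$ of depth $D$ uniformly. From each child of $r$, independently draw a uniform descending path to depth $2m$, which we call a \emph{leg}. Let $\Sigma$ be the subtree spanned by the root and the $m$ legs. It has $1+D+m(2m-D)$ vertices, which is between $m^2+1$ and $2m^2+1$.

We show that each implementable rule $A$ has at most $22m^3$ stranger arcs on $\Sigma$ in expectation. Averaging over the lottery and then fixing $\Sigma$ proves the statement.

By $(\dagger)$, at most $4m^3$ stranger arcs join an ancestor and a descendant, and at most $2m^3$ have a child of $r$ as an end. Every other stranger arc leads from depth $p$ on one leg to depth $q$ on another, where $t=\min(p,q)\ge D+2$.

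For each $t$, define a random subtree $T_t$ of $T^*$. Keep all vertices of depth at most $t$. Below each vertex of depth $t$, independently keep one uniform path to depth $2m$. For each value of $T_t$, fix a schedule as in Theorem~\ref{thm:tree}. For a vertex $z$ of depth $t$, let $f_1,\dots,f_t$ be the edges from the root to $z$. Let $\lambda(z)$ be the least index $\lambda\ge1$ such that $f_\lambda,\dots,f_t$ is increasing or decreasing. With $z$ uniform and independent of $T_t$, put
\[
\pi_t(d)=\Pr\bigl[\lambda(z)\in\{d,d+1\}\bigr],\qquad\text{so that}\qquad\sum_{d\text{ even}}\pi_t(d)\le1.
\]

Fix $p,q$ and condition on $D=d\le t-2$. We may generate $\Sigma$ by drawing $T_t$, then $r$, and then a uniform vertex of depth $t$ below each child of $r$, from which the leg continues along $T_t$. Choose an ordered pair of distinct legs uniformly. Let $u$ be the vertex of depth $p$ on the first and $v$ the vertex of depth $q$ on the second. Let $u'$ and $v'$ be the vertices of depth $t$ on these two legs. Each of $u',v'$ is uniform at depth $t$ and independent of $T_t$.

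Suppose that $(u,v)\in A(\Sigma)$. The tree $T_t$ arises from $\Sigma$ by adding branches at vertices of even depth less than $t$. Each such vertex lies on the $u$--$v$ path or reaches it at $r$ after an even number of steps. By (Add), $(u,v)\in A(T_t)$, so its path is increasing. Hence the sequence $f_{d+1},\dots,f_t$, which has at least two terms, decreases for $u'$ and increases for $v'$. In particular, $\lambda(u'),\lambda(v')\le d+1$. If both were at most $d-1$, the common edges $f_{d-1},f_d$ would be ordered in both ways. So one of them lies in $\{d,d+1\}$, and
\[
\Pr\bigl[(u,v)\in A(\Sigma)\mid D=d\bigr]\le2\pi_t(d).
\]
There are fewer than $m^2$ ordered pairs of legs and at most $4m^2$ pairs $(p,q)$, and $\Pr[D=d]\le2/m$. So the expected number of these arcs is at most
\[
\sum_{p,q}\ \sum_{d\text{ even}}\frac2m\cdot m^2\cdot2\pi_{\min(p,q)}(d)\le16m^3 .
\]
Together with the other two kinds, this gives $22m^3$.
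\end{proof}

\section{Conclusions and Future Work}
We studied available sets that are determined by the generated graph and contain the neighbors' goods, under IC, IR and Pareto optimality within these sets. Once all networks with one cycle must be handled, the hub rules are the only maximal choices. On trees with one seed, the choices are described by schedules. There, TTCS attains the exact optimal guarantee $L(n)$, and lotteries attain the optimal order $n^{3/2}$.

Our impossibility proofs use an unbounded pool of names, and we do not know the best guarantee on trees when the pool has only $n$ names. It is also open whether lotteries can beat the hub rules on general networks if incentives need to hold only in expectation.

\end{document}
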